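# Sharp Step-Size and Sample Thresholds for Off-Policy $n$-Step TD-Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Off-policy $n$-step temporal difference (TD) learning with linear function approximation converges when the horizon $n$ is large and the step-size vanishes. This paper determines what that remedy for the deadly triad costs. In the first part, we prove that the two standard $n$-step algorithms need $e^{n\kappa+o(n)}$ samples under the best step-size schedule, where $\kappa$ is the relative entropy rate of the target policy with respect to the behavior policy. This exponent is exact for every nondegenerate instance with noisy rewards. In the second part, we identify what happens when the cost is not paid. If the Chernoff parameter of the two policies is below $1/2$, long horizons make the trajectory-weighted algorithm diverge almost surely for nearly all constant step-sizes and for every feature matrix, even the tabular one. The value $1/2$ is sharp. Clipping the ratio at a fixed level gives convergence, but for long horizons the limit is the projected value function of a tilted Markov chain, whatever the level. Finally, on the classical type of counterexample, the per-decision algorithm with step-size $\alpha$ behaves as if its horizon were $\min\{n,\ln(1/\alpha)/\kappa\}$.

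## 1 Introduction

In reinforcement learning (RL) [18], one often has to evaluate a policy from data generated by another policy. Temporal difference (TD) learning is the basic tool for this task. It can diverge when off-policy data are combined with function approximation and bootstrapping, a combination known as the deadly triad. Gradient and emphatic methods [19, 20] restore stability by changing the update.

Another remedy is to lengthen the return. Bertsekas and Yu [3] used this idea for TD($\lambda$). Chen, Khodadadian and Maguluri [7] gave mean-square bounds for per-decision $n$-step TD-learning with step-sizes of order $(\gamma\rho_{\max})^{-2n}$, where $\rho_{\max}$ is the largest one-step importance ratio. Lim and Lee [15] gave explicit horizons beyond which the mean dynamics are stable, and deduced convergence under i.i.d. and Markovian sampling by the O.D.E. method [4].

The O.D.E. method fixes $n$ and sends the step-size to zero, so it does not say how small the step-size must be. The issue is visible in [15], whose experiment clips the importance ratio because of its variance. The variance is known to grow exponentially with the horizon [16], but it decides neither almost sure stability nor sample complexity.

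This paper answers these questions in terms of one convex function, $\Lambda(q)=\lim_n n^{-1}\ln\mathbb E[\rho_n^q]$, where $\rho_n$ is the $n$-step ratio. First, the sample complexity of both standard algorithms has the exact exponent $\kappa=\Lambda'(1)$ (Theorems 1 and 2). Next, the algorithm of [15] with step-size of order $e^{-n\tau}$ has three phases, although its O.D.E. is stable in all of them (Theorems 1, 3 and 4).

| Step-size exponent $\tau\ge0$ | Behavior for large $n$ and small $\gamma^n$ |
|---|---|
| $\tau<\Lambda'(1/2)$ | diverges for every feature matrix |
| $\Lambda'(1/2)<\tau<\Lambda'(1)$ | stable for tabular features, divergent for some others |
| $\tau>\Lambda'(1)$ | stable and accurate for every feature matrix |

Lastly, we examine two natural repairs. Clipping leads to the wrong value function (Theorem 5). Per-decision weighting lets the original deadly triad return, because the step-size caps the horizon that the algorithm can use (Theorem 6).

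Several ingredients come from elsewhere. Chatterjee and Diaconis [6] showed that relative entropy sets the sample size of a plain importance sampling average. Theorems 1 and 2 establish this threshold for a bootstrapped recursion with an arbitrary schedule. The power law behind our analysis is familiar from sums of random exponentials [1], and tilted chains arise in conditional limit theorems [8]. Lyapunov exponents of constant step-size recursions are used in [13]. Graves and Ghiassian [11] found that weighting the whole TD error is beneficial in one-step methods, whereas Theorem 3 shows that it can be destabilizing over long horizons. To our knowledge, the threshold $1/2$, the limit of the clipped algorithm and the effective-horizon law are new.

## 2 Preliminaries

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_p$ for the $L^p$ norm of a random variable, and $\ln^+=\max\{\ln,0\}$. Positive constants $c,C$ may change between lines and do not depend on $n$ or $\gamma$. The symbol $O^*(\cdot)$ hides factors polynomial in $n$. The letter $\pi$ denotes the target policy or the number $3.14\ldots$, as the context makes clear.

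### 2.2 Markov decision process

Consider a finite Markov decision process (MDP) $(\mathcal S,\mathcal A,P,r,\gamma)$ with target policy $\pi$ and behavior policy $\beta$. The observed reward $r_{j+1}$ is $r(s_j,a_j,s_{j+1})$ plus $\sigma$ times an independent fair sign, where $\sigma\ge0$. Only Theorem 2 and its corollary need $\sigma>0$. Expectations are under $\beta$ unless marked by $\pi$. Let $\ell(s,a)=\ln(\pi(a|s)/\beta(a|s))$.

**Assumption 1.**

1. Both policies give positive probability to every action, and $P^\beta$ is irreducible and aperiodic.
2. There are no $t\ne0$, $b\in\mathbb R$ and $u:\mathcal S\to\mathbb R$ such that $t\ell(s,a)\equiv b+u(s)-u(s')\pmod{2\pi}$ whenever $P(s'|s,a)>0$.

Item 2 is the usual nonlattice condition. It holds, for example, if all transition probabilities are positive and two differences $\ell(s,a)-\ell(s,a')$ have an irrational ratio.

Let $d^\beta$ be the stationary distribution of $P^\beta$ and $D^\beta=\operatorname{diag}(d^\beta)$. The feature matrix $\Phi\in\mathbb R^{|\mathcal S|\times m}$ has full column rank and rows $\phi(s)^\top$ with $0<\|\phi(s)\|\le1$. Put $\Sigma=\Phi^\top D^\beta\Phi$ and $\lambda=\lambda_{\min}(\Sigma)$. The least-squares approximation of $V^\pi$ has parameter $\theta_*^\infty=\Sigma^{-1}\Phi^\top D^\beta V^\pi$.

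### 2.3 Review of off-policy $n$-step TD-learning

Each update uses a window $(s_0,a_0,r_1,\ldots,s_n)$ generated by $\beta$ with $s_0\sim d^\beta$. In the *i.i.d. model* the windows are independent. In the *Markovian model* they are the successive overlapping windows of one stationary trajectory.

Let $\rho_j=\prod_{i<j}\pi(a_i|s_i)/\beta(a_i|s_i)$ and $V_\theta(s)=\phi(s)^\top\theta$. The *trajectory rule*, studied in [15], is

$$\theta_{k+1}=\theta_k+\alpha_k\rho_n\Big(\sum_{j<n}\gamma^jr_{j+1}+\gamma^nV_{\theta_k}(s_n)-V_{\theta_k}(s_0)\Big)\phi(s_0).\tag{1}$$

The *per-decision rule* (cf. [7, 17]) is

$$\theta_{k+1}=\theta_k+\alpha_k\sum_{j<n}\gamma^j\rho_{j+1}\big(r_{j+1}+\gamma V_{\theta_k}(s_{j+1})-V_{\theta_k}(s_j)\big)\phi(s_0).\tag{2}$$

Both have the form $\theta_{k+1}=\theta_k+\alpha_k(b_k-A_k\theta_k)$ with $A_k$ of rank at most one. They share $\mathbb Eb_k$ and the mean matrix

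$$N_n=\mathbb EA_k=\Phi^\top D^\beta(I-\gamma^n(P^\pi)^n)\Phi .$$

Until Section 7 we impose Assumption 1 and let $n\to\infty$. The discount factor may depend on $n$, subject to

$$\gamma^n\le\lambda/2.\tag{3}$$

This covers a fixed $\gamma$, and also horizons of order $1/(1-\gamma)$ such as those prescribed in [15]. Under (3), $x^\top N_nx\ge\lambda\|x\|^2/2$. The O.D.E. is therefore stable, and its equilibrium $\theta_*^n=N_n^{-1}\mathbb Eb_k$ satisfies $\|\theta_*^n\|\le Cn$.

For a constant step-size $\alpha$, let $F_k=(I-\alpha A_{k-1})\cdots(I-\alpha A_0)$. By the Furstenberg–Kesten theorem [10], almost surely

$$\lim_k\tfrac1k\ln\|F_k\|=\inf_k\tfrac1k\mathbb E\ln\|F_k\|=:L .$$

If $L<0$, any two runs driven by the same data merge exponentially fast. The opposite sign means divergence.

**Lemma 1.** If $L>0$, then for Lebesgue-almost every $\theta_0$, $\liminf_k k^{-1}\ln\|\theta_k\|\ge L$ with probability one.

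*Proof.* Fix the data. Then $\theta_k-F_k\theta_0$ does not depend on $\theta_0$. Hence the initial points with $\|\theta_k\|\le k^{-2}\|F_k\|$ lie in a slab of width $2k^{-2}$. Apply the Borel–Cantelli lemma to Lebesgue measure on a ball, and then Fubini's theorem. ∎

## 3 Multi-step importance sampling ratio

For $z\in\mathbb C$, define

$$P_z(s,s')=\sum_a\beta(a|s)e^{z\ell(s,a)}P(s'|s,a),$$

so that $\mathbb E_s[\rho_n^z;s_n=s']=P_z^n(s,s')$. For real $q$, let $e^{\Lambda(q)}$ be the Perron root of $P_q$. Let $h_q$ and $v_q$ be its positive right and left eigenvectors, with $\sum_sv_q(s)=1$ and $v_q^\top h_q=1$. The *tilted chain* has kernel

$$Q_q(a,s'|s)=\beta(a|s)\,e^{q\ell(s,a)-\Lambda(q)}\,P(s'|s,a)\,\frac{h_q(s')}{h_q(s)} .$$

It is the behavior chain at $q=0$ and the target chain at $q=1$.

The function $\Lambda$ is analytic. Its first two derivatives at $q$ are the asymptotic mean and variance per step of $\ln\rho_n$ under $Q_q$. That variance vanishes only if $\ell(s,a)=b+u(s)-u(s')$ on all transitions, so $\Lambda''>0$. Moreover $\Lambda(0)=\Lambda(1)=0$, and

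$$\kappa:=\Lambda'(1)=\sum_sd^\pi(s)\sum_a\pi(a|s)\ell(s,a)$$

is the relative entropy rate. The unique $q_0\in(0,1)$ with $\Lambda'(q_0)=0$ is the *Chernoff parameter*.

For $q\in[0,1]$, put

$$X=\rho_ne^{-n\Lambda'(q)},\qquad\varepsilon_n=\frac{e^{-n(q\Lambda'(q)-\Lambda(q))}}{\sqrt{2\pi n\Lambda''(q)}} .$$

The next lemma says that, near the level $e^{n\Lambda'(q)}$, the ratio follows a power law of index $q$. Its proof is in Appendix A.

**Lemma 2.** Let $\mu_n(B)=\varepsilon_n^{-1}\mathbb E_s[X^q;\ \ln X\in B,\ s_n=s']$.

1. The $\mu_n$-mass of every unit interval is at most $C$, and $\mu_n$ converges vaguely to $h_q(s)v_q(s')$ times Lebesgue measure. Both statements are uniform in $q\in[0,1]$.
2. Fix $0\le p<q<1$. If $f$ is continuous and $|f(x)|\le C\min\{x,x^p\}$, then
$$\varepsilon_n^{-1}\mathbb E_s[f(X);s_n=s']\to h_q(s)v_q(s')\int_0^\infty f(x)\,x^{-1-q}dx .$$
The convergence is uniform over jointly continuous families $f$ that are indexed by a compact set and obey a common bound. Also, $\mathbb P(X\ge x)=O(\varepsilon_n)$ for each $x>0$.

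The following integral converts this power law into a growth rate.

**Lemma 3.** For $q\in(0,1)$ and $z\in\mathbb C$ with $\arg z\in[-\pi,\pi]$,

$$\Psi_q(z):=\int_0^\infty\ln|1-zx|\,x^{-1-q}dx=\frac{\pi|z|^q}{q\sin\pi q}\cos\big(q(\pi-|\arg z|)\big).$$

In particular, $\Psi_q(1)=(\pi/q)\cot\pi q$ changes sign at $q=1/2$.

*Proof.* For $w>0$, integration by parts and Euler's beta integral give $\int_0^\infty\ln(1+wx)x^{-1-q}dx=\pi w^q/(q\sin\pi q)$. Both sides are analytic on $\mathbb C\setminus(-\infty,0]$. Take real parts with $w=-z$. The case $z>0$ follows by dominated convergence, since $|1-|z|x|\le|1-zx|\le1+|z|x$. ∎

## 4 Sample complexity

**Theorem 1.** Let $\tau>\kappa$ and $\alpha_k=\alpha=e^{-n\tau}$. For either rule and either observation model, there is $\eta>0$ with the following property. For all large $n$, we have $L<0$, and for some $T\le4ne^{n\tau}$,

$$\mathbb P\big(\|\theta_T-\theta_*^n\|\le e^{-\eta n}(1+\|\theta_0\|)\big)\ge1-e^{-\eta n}.$$

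*Proof.* Choose $p\in(1,2]$ with $\Lambda(p)<(p-1)\tau$. Define $\delta$ by $\delta^4=\alpha^{1-1/p}e^{n\Lambda(p)/p}$. Then $\delta$ is exponentially small and $\delta\ge\alpha$. Divide time into blocks of $B=\lceil\delta/\alpha\rceil$ updates, so that $\delta\le\alpha B\le2\delta$.

Let $Z_k$ be the sum $\rho_1+\cdots+\rho_n$ in window $k$, and let $\xi_k=b_k-A_k\theta_*^n$. For both rules,

$$\|A_k\|\le2Z_k,\qquad\|\xi_k\|\le CnZ_k,\qquad\mathbb EZ_k=n,\qquad\mathbb E\xi_k=0 .$$

By Lemma 5 in Appendix A, for $Y=A$, $\xi$ or $Z$, the sum over a block satisfies

$$\mathbb E\Big\|\alpha\sum_k(Y_k-\mathbb EY_k)\Big\|=O^*(\delta^4).\tag{4}$$

Call a block *good* if all three deviations are at most $\delta^2$. A block is bad with probability $O^*(\delta^2)$.

A block maps the error $e=\theta-\theta_*^n$ to $Fe+\zeta$. With $U=\alpha\sum_kZ_k$, expanding the products gives $\|F\|\le e^{2U}$ and

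$$\Big\|F-I+\alpha\sum_kA_k\Big\|\le e^{2U}-1-2U,\qquad\Big\|\zeta-\alpha\sum_k\xi_k\Big\|\le CnU(e^{2U}-1).$$

On a good block, $U\le3n\delta$. Also $\|I-\alpha BN_n\|\le1-\lambda\delta/2+8\delta^2$ by (3). Thus, on a good block and for large $n$,

$$\|F\|\le1-\lambda\delta/4,\qquad\|\zeta\|=O^*(\delta^2).$$

The first $\lceil n/\delta\rceil$ blocks are all good with probability $1-O^*(\delta)$. On that event the final error is at most $e^{-\lambda n/4}\|\theta_0-\theta_*^n\|+O^*(\delta)$, which proves the error bound.

Finally, (4) gives $\mathbb E[U;\text{bad}]\le2n\delta\,\mathbb P(\text{bad})+O^*(\delta^4)=O^*(\delta^3)$. Therefore

$$BL\le\mathbb E\ln\|F\|\le-\tfrac14\lambda\delta\,\mathbb P(\text{good})+O^*(\delta^3)<0.\qquad∎$$

No schedule, constant or decreasing, improves this exponent.

**Theorem 2.** Consider the i.i.d. model with $\sigma>0$, and let $0<\tau<\kappa$. There is $c>0$ such that, for all large $n$, all $T\le e^{n\tau}$ and all deterministic step-sizes $\alpha_k\ge0$, some unit vector $\theta_0$ satisfies

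$$\mathbb P(\|\theta_T-\theta_*^n\|\ge c)\ge3/8$$

under rule (1). If $\gamma^n\ge g$ for a constant $g>0$, the same holds under rule (2) with $c/n$ in place of $c$.

*Proof.* Let $W=\rho_n$ for rule (1), and $W=\max_{j<n}\gamma^j\rho_{j+1}$ for rule (2). In both cases, one reward of the window enters $b_k$ with coefficient $W\phi(s_0)$. Fix $\tau'\in(\tau,\kappa)$.

*Step 1: small weights do not dominate large ones.* We claim that

$$\mathbb E[\|A\|;W\le y]\le K\,y\,\mathbb P(W>y)\qquad(0<y\le e^{n\tau'}),\tag{5}$$

with $K=C$ for rule (1) and $K=Cn$ for rule (2).

For rule (1), $\|A\|\le2W$. If $y<e^{n\Lambda'(0)}$, the central limit theorem for finite Markov chains gives $\mathbb P(W>y)\ge1/3$, and (5) follows. Otherwise $y=e^{n\Lambda'(q)}$ with $q\ge0$ bounded away from $1$. Lemma 2(1) then gives $\mathbb E[X;X\le1]\le C\varepsilon_n$ and $\mathbb P(X>1)\ge c\varepsilon_n$, which is (5).

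For rule (2), $\mathbb E\|A\|\le2n$. Let $\rho_{\min}$ and $\rho_{\max}$ be the extreme one-step ratios. If $y<\rho_{\min}$, the left side of (5) is zero. Otherwise, let $j_*$ be the first $j$ with $\rho_j>y':=y/(g\rho_{\min})$. Under $\pi$, $n^{-1}\ln\rho_n\to\kappa$, so $\mathbb P^\pi(j_*\le n)\ge1/2$ for large $n$. A change of measure gives

$$\mathbb P(W>y)\ge\mathbb P(j_*\le n)=\mathbb E^\pi[\rho_{j_*}^{-1};j_*\le n]\ge\frac1{2\rho_{\max}y'} .$$

This proves (5).

*Step 2: the last large update is not forgotten.* Put $\delta=1/(16K)$. Let $k_*$ be the last $k<T$ with $\alpha_kW_k>\delta$, and let $k_*=-1$ if there is none. For $U=\sum_{k_*<k<T}\alpha_k\|A_k\|$, independence gives

$$\mathbb EU=\sum_{k<T}\alpha_k\,\mathbb E[\|A\|;\alpha_kW\le\delta]\prod_{k<j<T}\mathbb P(\alpha_jW\le\delta).$$

By (5), a term with $\alpha_k\ge\delta e^{-n\tau'}$ is at most $K\delta\,\mathbb P(k_*=k)$. The other terms total at most $2n\delta e^{n(\tau-\tau')}=o(1)$. Hence $\mathbb EU\le1/8$ and $\mathbb P(U\le1/2)\ge3/4$. When $U\le1/2$, the product of the matrices $I-\alpha_kA_k$ over $k>k_*$ has smallest singular value at least $1-U\ge1/2$.

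Condition on all states and actions, with $U\le1/2$, and consider two opposite unit initial vectors.

- If $k_*=-1$, the two outputs are at distance at least $1$. One of them therefore has error at least $1/2$.
- If $k_*\ge0$, flip the noise sign of the reward with coefficient $W_{k_*}$. This moves either output by at least $\sigma\delta\min_s\|\phi(s)\|$. Each output thus has at least half this error with conditional probability at least $1/2$.

The two failure probabilities consequently sum to at least $3/4$. ∎

**Corollary 1.** In the setting of Theorem 2, let $T_n$ be the least number of updates for which some deterministic schedule attains $\|\theta_T-\theta_*^n\|\le n^{-2}$ with probability at least $3/4$ from every $\|\theta_0\|\le1$. Then, for both rules,

$$\lim_{n\to\infty}\tfrac1n\ln T_n=\kappa .$$

For rule (1), the same holds for any sufficiently small constant accuracy.

**Remark 1.** We have $\kappa<\Lambda(2)\le\ln\rho_{\max}$. The exact exponent is thus smaller than that of the variance. It is also smaller than the exponent $2\ln\rho_{\max}$ in the mean-square analysis of [7] when $\gamma^n$ is held constant. Theorem 1 does not use the nonlattice condition, so it applies to the experiment in [15]. There, $\kappa\approx0.47$, $\Lambda(2)\approx0.77$ and $2\ln\rho_{\max}\approx2.14$.

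## 5 Stability under a constant step-size

This section concerns rule (1) with

$$\alpha=\omega e^{-n\Lambda'(q)},\qquad\omega\in J,\tag{6}$$

where $q\in(0,1)$ and $J\subset(0,\infty)$ is any compact interval. A step-size that does not depend on $n$ corresponds to $q=q_0$.

A statement holds *for most* $\omega$ if the Lebesgue measure of the exceptional subset of $J$ tends to zero. Exceptions cannot be avoided. For instance, if $m=1$ and $\alpha A_k=1$ on some window, then $L=-\infty$. The next lemma controls such coincidences. Write

$$\chi=\phi(s_0)^\top(\phi(s_0)-\gamma^n\phi(s_n))\in[-2,2],$$

so that $\det(I-\alpha A_k)=1-\omega X\chi$.

**Lemma 4.** For $\delta\in(0,1/2]$, let $R_n(\omega,\delta)=\varepsilon_n^{-1}\mathbb E\ln^+(\delta/|1-\omega X\chi|)$. Then $\int_JR_n(\omega,\delta)\,d\omega\le C\delta$.

*Proof.* The logarithm vanishes on $J$ unless $X\chi\ge1/(2\max J)$. This event has probability $O(\varepsilon_n)$ by Lemma 2. On it, the integral over $\omega$ is at most $2\delta/(X\chi)\le4\delta\max J$. ∎

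Throughout the section, let $w(s,s')=d^\beta(s)h_q(s)v_q(s')>0$.

**Theorem 3.** Let $q<1/2$. For every feature matrix and either observation model, $L\ge c\varepsilon_n>0$ for most $\omega$. For these step-sizes the iterates diverge exponentially with probability one, from almost every initial point.

*Proof.* Since $\|F_k\|^m\ge|\det F_k|$, the ergodic theorem gives $mL\ge\mathbb E\ln|1-\omega X\chi|$. Fix $\delta\le1/2$ and use

$$\ln y=\ln\max\{y,\delta\}-\ln^+(\delta/y).\tag{7}$$

Lemma 2(2) applies to $x\mapsto\ln\max\{|1-\omega x\chi|,\delta\}$, uniformly in $\omega\in J$ and $|\chi|\le2$. Removing the maximum can only decrease the limiting integral. Hence

$$\frac{mL}{\varepsilon_n}\ge\sum_{s,s'}w(s,s')\,\Psi_q\big(\omega\chi(s,s')\big)-o(1)-R_n(\omega,\delta).$$

For $q<1/2$, Lemma 3 gives $\Psi_q(z)\ge(\pi/q)\cot(\pi q)|z|^q\ge0$ for all $z$. Moreover $\chi(s,s)\ge\|\phi(s)\|^2/2$. The sum is therefore at least a constant $3c_0>0$ that does not depend on $\delta$.

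For large $n$, we obtain $mL\ge c_0\varepsilon_n$ unless $R_n(\omega,\delta)>c_0$. By Lemma 4, the latter set has measure at most $C\delta/c_0$. Since $\delta$ is arbitrary, the first claim follows. Lemma 1 gives the second. ∎

**Remark 2.** If $q_0<1/2$, Theorem 3 applies to any fixed interval of step-sizes, however small they are. It includes $\Phi=I$, and its proof is unchanged if the bootstrap term is deleted. This instability therefore needs only the off-policy member of the triad. Exchanging the two policies replaces $q_0$ by $1-q_0$. Unless $q_0=1/2$, one of the two directions of evaluation is always affected.

**Example 1.** Take two states and two actions, and let the next state be uniform whatever the state and action. Let $\beta$ be uniform, $\pi(\cdot|1)=(0.5,0.5)$ and $\pi(\cdot|2)=(0.1,0.9)$. The self-loops carry the log-ratios $0$, $\ln0.2$ and $\ln1.8$, so Assumption 1 holds. Here

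$$e^{\Lambda(q)}=\frac{1+z(q)}2,\qquad z(q)=\frac{0.2^q+1.8^q}2 ,$$

and $q_0\approx0.458<1/2$.

The next theorem shows that neither Theorem 1 nor Theorem 3 extends to a larger range of exponents.

**Theorem 4.** Consider the i.i.d. model and the step-size (6). In each case below, there is $g_0>0$ such that the conclusion holds when $\gamma^n\le g_0$ and $n\to\infty$.

1. If $q>1/2$ and $\Phi=I$, then $L<0$ for all $\omega\in J$ and all large $n$.
2. Let $q\in(0,1)$ and $m\ge25/(1-q)^2$. Append to the state a label $y\in\{-1,1\}^m$, drawn uniformly and independently at each step and ignored by both policies. Take $\phi(s,y)=y/\sqrt m$. Then $\Lambda$ is unchanged, and $L>0$ for most $\omega$.

*Proof.* *Item 1.* Let $I_p=\int_0^\infty(|1-x|^p-1)x^{-1-q}dx$. As $p\downarrow0$, monotone convergence gives $I_p/p\to\Psi_q(1)<0$. Fix $p\in(0,q)$ with $I_p<0$.

For $\eta\in[0,1]$, define the $p$-homogeneous function

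$$Y_\eta(e)=\sum_j(e_j^2+\eta^2\|e\|^2)^{p/2}.$$

Let $\mathbf 1_s$ be the $s$-th basis vector. For $\|e\|=1$ and $g\in[0,1]$, put

$$\Delta(e,\eta,g)=\sum_{s,s'}w(s,s')\int_0^\infty\big[Y_\eta\big(e-x(e_s-ge_{s'})\mathbf 1_s\big)-Y_\eta(e)\big]x^{-1-q}dx .$$

Then $\Delta(e,0,0)=I_p\sum_{s,s'}w(s,s')|e_s|^p$, which is uniformly negative on the sphere.

When $g=0$, the update multiplies one coordinate by $1-x$. The bracket is then bounded in absolute value by $Y_\eta(e)\,\big||1-x|^p-1\big|\le C\min\{x,x^p\}$, uniformly in $\eta$. By dominated convergence and compactness, $\Delta(\cdot,\eta,0)$ is uniformly negative for some $\eta>0$.

For this $\eta$, the function $Y_\eta$ is smooth away from the origin. The bound $C\min\{x,x^p\}$ therefore holds for all $g\le1$. By the same argument, $\Delta(\cdot,\eta,g)\le-c$ for all $g\le g_0$, for some $g_0>0$.

Apply Lemma 2(2) with $g=\gamma^n$. The multiplier $\omega$ only rescales the integral by $\omega^q$. Homogeneity then gives

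$$\mathbb EY_\eta((I-\alpha A)e)\le(1-c\varepsilon_n)Y_\eta(e)\quad\text{for all }e .$$

Thus $\mathbb E\|F_k\|^p$ decays geometrically, and $L<0$ by Jensen's inequality.

*Item 2.* The enlarged MDP satisfies Assumption 1, and the vectors $\phi,\phi'$ at the two ends of a window are independent of $X$. For a unit vector $e$, let $u=\phi(\phi-g\phi')^\top e$. Then

$$\|e-xu\|=|1-xz|,\qquad z=e^\top u+i\sqrt{\|u\|^2-(e^\top u)^2}.$$

At $g=0$, writing $t=|\phi^\top e|$, we have $|z|=t$ and $\arg z=\arccos t$. By Lemma 3, $\Psi_q(z)$ is a positive constant times

$$t^q\cos\big(q(\pi/2+\arcsin t)\big)\ge t^q(1-q-\pi t/2).$$

We have $\mathbb Et^2=1/m$ and $\mathbb Et^4\le3/m^2$. Hölder's inequality gives $\mathbb Et^q\ge m^{-q/2}/3$ and $\mathbb Et^{1+q}\le m^{-(1+q)/2}$. The mean of the right side is therefore at least

$$m^{-q/2}\Big(\frac{1-q}3-\frac\pi{2\sqrt m}\Big)>0 .$$

By continuity, there are $c_0>0$ and $g_0\in(0,1/2]$ such that $\omega^q\,\mathbb E\Psi_q(z)\sum_{s,s'}w(s,s')\ge3c_0$ for all unit $e$, all $\omega\in J$ and all $g\le g_0$.

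It remains to control very small values of $\|Me\|$, where $M=I-\alpha A$. Put $x=\omega X$. Since $\chi\ge1/2$, the rank-one inversion formula gives

$$\frac1{\|Me\|}\le1+\frac{2x}{|1-x\chi|}\le5+\frac4{|1-x\chi|}.$$

For $\delta\le1/16$, this implies $\ln^+(\delta/\|Me\|)\le\ln^+(8\delta/|1-x\chi|)$. By (7) and Lemma 2(2),

$$\inf_{\|e\|=1}\varepsilon_n^{-1}\,\mathbb E\ln\|Me\|\ge3c_0-o(1)-R_n(\omega,8\delta).$$

As in Theorem 3, the left side is at least $c_0$ for most $\omega$. Conditioning on successive updates gives $\mathbb E\ln\|F_ke\|\ge kc_0\varepsilon_n$, and hence $L>0$. ∎

## 6 Clipped $n$-step TD-learning

The experiment in [15] replaces $\rho_n$ by its minimum with a constant. Whole-sequence ratios are truncated in the same way when training language models [14]. We now identify what the clipped TD algorithm learns. Let $V_q$ be the discounted value function of the tilted chain $Q_q$, and let $D_q=\operatorname{diag}(d^\beta(s)h_q(s))$.

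**Theorem 5.** Fix $\gamma$ and $\omega>0$, and replace $\rho_n$ in (1) by $\min\{\rho_n,\omega e^{n\tau}\}$. Use either observation model and nonincreasing step-sizes with $\sum\alpha_k=\infty$ and $\sum\alpha_k^2<\infty$. In both cases below, for all large $n$, the iterates converge with probability one to a point $\bar\theta_n$.

1. If $\tau=\Lambda'(q)$ with $q\in(0,1)$, then
$$\lim_{n\to\infty}\bar\theta_n=(\Phi^\top D_q\Phi)^{-1}\Phi^\top D_qV_q .$$
In particular, every fixed clipping level gives the same limit, with $q=q_0$.
2. If $\tau>\kappa$, then $\bar\theta_n\to\theta_*^\infty$.

*Proof.* We use the following standard result [2, Proposition 4.8]. Suppose that $(A_k,b_k)$ is a function of a finite irreducible aperiodic Markov chain, and that the stationary mean of $A_k$ has positive definite symmetric part. Then, with the stated step-sizes, the iterates converge almost surely to $(\mathbb EA)^{-1}\mathbb Eb$. The windows form such a chain in both models, so it suffices to compute the two means.

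*Item 1.* The weight is $e^{n\tau}f(X)$ with $f(x)=\min\{x,\omega\}$. Put $C_f=\int_0^\infty f(x)x^{-1-q}dx$. Since $\gamma^n\to0$, Lemma 2(2) gives

$$(e^{n\tau}\varepsilon_n)^{-1}\mathbb EA\to C_f\,\Phi^\top D_q\Phi\succ0 .$$

Fix a path $\mathfrak p$ of length $j$ from $s$ to $s'$. On windows that begin with $\mathfrak p$, we have $X=uX'$, where $u=\rho_j(\mathfrak p)e^{-j\tau}$ and $X'$ is the normalized ratio of the remaining $n-j$ steps. By Lemma 2(2),

$$\varepsilon_{n-j}^{-1}\,\mathbb E_{s'}f(uX')\to C_fu^qh_q(s').$$

Also $\varepsilon_{n-j}/\varepsilon_n\to e^{j(q\tau-\Lambda(q))}$. Consequently,

$$\varepsilon_n^{-1}\mathbb E_s[f(X);\mathfrak p]\to C_f\,\mathbb P_s(\mathfrak p)\,\rho_j(\mathfrak p)^qe^{-j\Lambda(q)}h_q(s')=C_f\,h_q(s)\,Q_q(\mathfrak p).$$

The reward $r_{j+1}$ contributes at most $C\gamma^j$ to $(e^{n\tau}\varepsilon_n)^{-1}\mathbb Eb$. Dominated convergence over $j$ now gives $(e^{n\tau}\varepsilon_n)^{-1}\mathbb Eb\to C_f\,\Phi^\top D_qV_q$.

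*Item 2.* Clipping changes the weight in $L^1$ by at most $\mathbb P^\pi(\rho_n>\omega e^{n\tau})$, which tends to zero. The returns are bounded, so $\mathbb EA\to\Sigma$ and $\mathbb Eb\to\Phi^\top D^\beta V^\pi$. ∎

**Remark 3.** Per-step clipping, as in tabular V-trace [9], evaluates a modified policy. Trajectory clipping can also modify the environment, through the factor $h_q(s')$. In Example 1, let the reward be $1$ in state 2 and $0$ in state 1. Every policy then has the same value function. The tilted chain, however, enters state 2 with probability $z(q_0)/(1+z(q_0))\approx0.472$ instead of $1/2$. For $\gamma=0.99$, the tabular limit is too low by about $2.8$ in both states, for every fixed clipping level. The experiment in [15] has zero rewards, so no bias can appear there.

## 7 Effective horizon of the per-decision rule

The instability in Theorem 3 comes from overshooting when $\rho_n$ is large. The per-decision rule can fail for a different reason, which we exhibit on the classical type of counterexample. In this section Assumption 1 and (3) are replaced by the following.

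**Assumption 2.** There are at least two states, $\beta$ has full support, and $P^\beta$ is irreducible and aperiodic. The target policy moves every state to one state $s^\circ$.

Now $\kappa$ is the relative entropy of $\pi(\cdot|s^\circ)$ with respect to $\beta(\cdot|s^\circ)$. It is positive because $\beta$ can leave $s^\circ$. Let $H=1/(1-\gamma)$ and $\bar\phi=\sum_sd^\beta(s)\phi(s)$. As $H\to\infty$, the mean matrix at horizon $\lfloor tH\rfloor$ tends to

$$N(t)=\Sigma-e^{-t}\bar\phi\,\phi(s^\circ)^\top .$$

**Theorem 6.** Consider rule (2) in the i.i.d. model. Let $H\to\infty$ and $n/H\to\nu\in(0,\infty]$, and let $\alpha=\omega e^{-\tau H}$ with $\tau>0$ and $\omega\in J$. Put $t=\min\{\nu,\tau/\kappa\}$.

1. For each $u>0$, $F_{\lfloor u/\alpha\rfloor}\to e^{-uN(t)}$ in probability.
2. As functions of $\omega$, $\alpha^{-1}\mathbb E\ln|\det(I-\alpha A)|\to-\operatorname{tr}N(t)$ in $L^1(J)$.

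Hence $L>0$ for most $\omega$ if $\operatorname{tr}N(t)<0$. If $m=1$, then $L/\alpha\to-N(t)$ in $L^1(J)$.

*Proof.* Let $y=e^{\tau H}/H$ and $j_*=\min\{j\ge1:\rho_j>y\}\wedge n$. Write $A=\tilde A+R$, where $\tilde A$ retains the terms $j<j_*$ of

$$A=\sum_{j<n}\gamma^j\rho_{j+1}\,\phi(s_0)\big(\phi(s_j)-\gamma\phi(s_{j+1})\big)^\top .$$

The event $\{j<j_*\}$ is determined by the first $j$ steps. Changing measure and telescoping, as for the stopped returns in [22], gives

$$\mathbb E\tilde A=\mathbb E^\pi\big[\phi(s_0)(\phi(s_0)-\gamma^{j_*}\phi(s^\circ))^\top\big].$$

By the law of large numbers, $j_*/H\to t$ in probability under $\pi$. Thus $\mathbb E\tilde A\to N(t)$.

Every term of $A$ with $j\ge1$ equals $H^{-1}\gamma^j\rho_{j+1}\phi(s_0)\phi(s^\circ)^\top$. Since $\rho_{j+1}\le Cy$ for $j<j_*$,

$$\alpha\|\tilde A\|\le C/H,\qquad\mathbb E\|\tilde A\|\le3,\qquad\alpha^2\mathbb E\|\tilde A\|^2\le C\alpha/H.\tag{8}$$

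The remainder $R$ vanishes unless $j_*<n$. This event has probability at most $1/y$, because $(\rho_j)$ is a nonnegative martingale of mean one. On it, $\alpha\|R\|\le CH^{-2}\sum_{i\ge1}\rho'_i$, where $\rho'_i$ are the ratios of a fresh trajectory from $s^\circ$. We have $\mathbb E(\rho'_i)^{3/4}=z^i$, where

$$z=\sum_a\beta(a|s^\circ)^{1/4}\pi(a|s^\circ)^{3/4}<1 .$$

Subadditivity of $x^{3/4}$ therefore yields

$$\mathbb E(\alpha\|R\|)^{3/4}\le Cy^{-1}H^{-3/2}\le C\alpha H^{-1/2}.\tag{9}$$

*Item 1.* Let $\tilde F_k$ be the product formed from the matrices $\tilde A$. Its mean $(I-\alpha\mathbb E\tilde A)^k$ tends to $e^{-uN(t)}$ at $k=\lfloor u/\alpha\rfloor$. By independence and (8), the sum $S_k$ of the variances of its entries satisfies

$$S_{k+1}\le(1+C\alpha)S_k+C\alpha/H\qquad(k\le u/\alpha).$$

Hence $S_k=O(1/H)$. Furthermore,

$$\|F_k-\tilde F_k\|\le\Big(\alpha\sum_{i<k}\|R_i\|\Big)\exp\Big(\alpha\sum_{i<k}(\|\tilde A_i\|+\|R_i\|)\Big).$$

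The first factor tends to zero in probability by (9). The second is bounded in probability by (8) and (9).

*Item 2.* Since $A$ has rank at most one,

$$\ln|\det(I-\alpha A)|=\ln(1-\alpha\operatorname{tr}\tilde A)+\ln|1-\omega'x|,$$

where $x=e^{-\tau H}\operatorname{tr}R$ and $\omega'=\omega/(1-\alpha\operatorname{tr}\tilde A)$. By (8), the first term has mean $-\alpha\operatorname{tr}\mathbb E\tilde A+O(\alpha/H)$, and $d\omega'/d\omega=1+O(1/H)$. The logarithmic singularity is integrable, so

$$\int_J\big|\ln|1-\omega'x|\big|\,d\omega\le C|x|^{3/4}\quad\text{for every real }x .$$

By (9), the expectation of the right side is $o(e^{-\tau H})$. This proves item 2.

The last claims follow from $mL\ge\mathbb E\ln|\det(I-\alpha A)|$, which is an equality when $m=1$. ∎

**Example 2.** In the two-state example of [20], $\Phi=(1,2)^\top$ and each action selects the next state. The behavior policy is uniform, and the target policy always selects state 2. Then $\kappa=\ln2$ and $N(t)=5/2-3e^{-t}$. The O.D.E. is stable beyond a horizon $n^*\sim H\ln(6/5)$. Nevertheless, for any fixed $\eta\in(0,1)$ and large $H$, most step-sizes of order $2^{-(1-\eta)n^*}$ give almost sure divergence, however large $n\ge n^*$ is chosen. For $\gamma=0.999$, the stabilizing horizon is $n^*=183$.

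## 8 Conclusion

A long horizon stabilizes the mean dynamics of off-policy TD-learning, but the standard stochastic algorithms need $e^{n\kappa+o(n)}$ samples to reach the resulting solution. With larger step-sizes, the trajectory rule has a sharp stability transition at the tilt $q=1/2$, and the per-decision rule can revert to a shorter, unstable horizon. Clipping at any smaller exponential level replaces the target chain by a tilted one.

The lower bound concerns the last iterate of these two rules under i.i.d. sampling and deterministic schedules. It is not a lower bound for all estimators. Extending Theorem 6 beyond Assumption 2 remains open.

## A Derivation of auxiliary results

*Proof of Lemma 2.* We follow the classical spectral proof of the local limit theorem [12]. The Fourier transform of $\mu_n$ is

$$\hat\mu_n(t)=\sqrt{2\pi n\Lambda''(q)}\;e^{-n\Lambda(q)-itn\Lambda'(q)}\,P_{q+it}^n(s,s').$$

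The Perron root is simple and strictly dominant. By analytic perturbation, there are $t_0>0$ and $\varrho<1$ such that, uniformly for $|t|\le t_0$ and $q\in[0,1]$,

$$\frac{\hat\mu_n(t)}{\sqrt{2\pi n\Lambda''(q)}}=\big(h_q(s)v_q(s')+O(|t|)\big)\,e^{-n\Lambda''(q)t^2/2+O(n|t|^3)}+O(\varrho^n).$$

We take $t_0$ small enough that the cubic term is at most half the quadratic one.

For $t\ne0$, we have $|P_{q+it}|\le P_q$ entrywise. By Wielandt's theorem, equality of the spectral radii would force

$$P_{q+it}(s,s')=e^{i(b+u(s)-u(s'))}P_q(s,s')$$

for some $b$ and $u$. All summands of each entry would then have this phase, contrary to Assumption 1. By compactness, $\hat\mu_n(t)$ is therefore exponentially small, uniformly for $q\in[0,1]$ and $t_0\le|t|\le t_1$, for any fixed $t_1$.

Let $\psi$ be continuous and integrable, with compactly supported Fourier transform. Fourier inversion and the substitution $t\mapsto t/\sqrt n$ give

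$$\int\psi\,d\mu_n\to h_q(s)v_q(s')\int\psi(x)\,dx,\qquad\sup_y\Big|\int\psi(x-y)\,\mu_n(dx)\Big|\le C,$$

uniformly in $q$. Taking $\psi$ to be the Fejér kernel bounds the mass of unit intervals. Convergence for this class of test functions implies vague convergence [5, Theorem 10.7]. Applying that implication along any convergent sequence of values of $q$ gives the uniformity in item 1.

For item 2, the left side equals $\int f(e^x)e^{-qx}\mu_n(dx)$. The integrand is bounded by $C\min\{e^{(1-q)x},e^{-(q-p)x}\}$. The bound on unit intervals makes the tails uniformly small, and vague convergence handles compact sets. Equicontinuity on compact sets gives uniformity in $f$. The same bound on unit intervals gives $\mathbb P(X\ge x)=O(\varepsilon_n)$. ∎

**Lemma 5.** Let $Y_k$ be a fixed function of window $k$, of fixed dimension, with $\|Y_k\|\le CnZ_k$, where $Z_k=\rho_1+\cdots+\rho_n$. For $p\in(1,2]$ and either observation model,

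$$\mathbb E\Big\|\sum_{k<B}(Y_k-\mathbb EY_k)\Big\|\le Cn^3B^{1/p}e^{n\Lambda(p)/p}.$$

*Proof.* It suffices to treat one coordinate. Since $(\rho_j)$ is a martingale,

$$\|Y_k\|_p\le Cn^2\|\rho_n\|_p\le Cn^2e^{n\Lambda(p)/p}.$$

The von Bahr–Esseen inequality [21] states that martingale differences satisfy $\mathbb E|\sum_kD_k|^p\le2\sum_k\mathbb E|D_k|^p$. This settles the i.i.d. model.

In the Markovian model, let $\mathcal F_j$ be the history up to the state at time $j$, and let it be trivial for $j<0$. Then $Y_k-\mathbb EY_k=\sum_{j\ge0}D_{k,j}$, where

$$D_{k,j}=\mathbb E[Y_k|\mathcal F_{k+n-j}]-\mathbb E[Y_k|\mathcal F_{k+n-j-1}].$$

For each $j$, these are martingale differences in $k$. For $j<n$, we have $\|D_{k,j}\|_p\le2\|Y_k\|_p$. The variable $\mathbb E[Y_k|\mathcal F_k]$ is a function of the state at time $k$ and is bounded by $Cn^2$. Geometric ergodicity thus gives $|D_{k,j}|\le Cn^2\varrho^{j-n}$ for $j\ge n$, with some $\varrho<1$. Apply the inequality for each $j$ and sum the resulting $L^p$ norms. ∎
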